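# Full Timed Opacity with One-Sided Timing Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time that a system takes to complete can reveal a secret. A timed automaton is fully opaque when the runs that visit a private location and the runs that avoid it have the same execution times. André, Lime, Marinho and Sun proved that the existence of a parameter valuation ensuring full opacity is undecidable for lower-bound/upper-bound parametric timed automata (L/U-PTAs) with 4 clocks and 4 parameters. They left open the case where all parameters are upper bounds (U-PTAs). We settle this case, and that of lower bounds (L-PTAs). Over rational valuations, the problem is undecidable for both classes with 3 clocks and a single parameter, and also with a single clock and a fixed number of parameters. Over integer valuations, it is decidable for both classes with any number of clocks and parameters, and the exact set of suitable valuations is computable. One integer parameter of each kind restores undecidability, with 3 clocks.

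**Keywords:** opacity, parametric timed automata, U-PTAs, parameter synthesis

## 1 Introduction

An attacker who cannot look inside a system can often still measure its response time. A designer may respond by tuning internal delays until this measurement says nothing about the secret. We study whether a suitable tuning can be found algorithmically.

**Full timed opacity.** André, Lime, Marinho and Sun [ALMS22] model this question with parametric timed automata (PTAs). Their *full timed opacity emptiness* problem concerns the existence of a valuation for which private and public runs have the same durations. They prove it undecidable for PTAs with 4 clocks and 2 parameters, and for L/U-PTAs with 4 clocks and 4 parameters. The second proof pairs lower-bound with upper-bound parameters to recover equality tests. They ask whether undecidability survives in U-PTAs, where no such pairing is possible.

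**Contributions for rational valuations.** Rational valuations are the setting of [ALMS22]. We show that a single upper-bound parameter, or a single lower-bound parameter, yields undecidability with 3 clocks. Fewer clocks suffice when more parameters are allowed. With one clock and one parameter, both classes are decidable.

**Contributions for integer valuations.** For U-PTAs and L-PTAs over integer valuations and dense time, we compute the exact relation between valuations and execution times, in a decidable logic. This solves full timed opacity emptiness and synthesis for these classes.

**Summary of the contributions.** Consider L/U-PTAs with $l$ lower-bound parameters, $u$ upper-bound parameters and arbitrarily many clocks. Over the rationals, the problem is decidable exactly when $l=u=0$. Over the integers, it is decidable exactly when $l=0$ or $u=0$.

| Class | Valuations | Clocks | Parameters | Emptiness | Source |
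|---|---|---|---|---|---|
| PTA | rational | 4 | 2 | undecidable | [ALMS22] |
| L/U | rational | 4 | 4 | undecidable | [ALMS22] |
| PTA | integer | 1 | many | undecidable | [AAL24] |
| PTA | integer | 1 | 1 | decidable | [AAL24] |
| U, L | rational | 3 | 1 | undecidable | Theorem 1(a) |
| U, L | rational | 2 | 3 | undecidable | Theorem 1(b), using [TW26] |
| U, L | rational | 1 | fixed number | undecidable | Theorem 1(c) |
| U, L | rational | 1 | 1 | decidable | Proposition 2 |
| U, L | integer | any | any | decidable | Corollary 1 |
| L/U | integer | 3 | 2 | undecidable | Proposition 4 |

**Outline.** Section 2 discusses related works, and Sections 3 and 4 give the definitions. Section 5 treats rational valuations and Section 6 integer valuations. Section 7 lists what remains open.

## 2 Related works

**Opacity and timed automata.** Opacity is undecidable when the attacker observes timestamped actions [Cas09]. When only the execution time is observed, it is decidable [ALMS22], and Dépernet and Lefaucheux showed that full opacity is coNEXPTIME-complete [DL26]. A weak variant is studied in [ALLMS23].

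Apart from [ALMS22], the closest work is that of André, Arcile and Lefaucheux [AAL24] on one-clock PTAs with integer parameters. They prove decidability with one parameter, and derive undecidability with many parameters from Hilbert's tenth problem. Our one-clock reduction has the same starting point, but has no parametric equality test at its disposal. It uses rational valuations, which Corollary 1 shows to be necessary.

**Subclasses of PTAs.** Reachability emptiness is undecidable for PTAs [AHV93], even with 3 clocks and 1 parameter [Mil00, BBLS15]. A recent preprint of Tan and Wang [TW26] obtains this with 2 clocks and 2 integer parameters. These results do not transfer directly to L/U-PTAs, where reachability emptiness is decidable [HRSV02].

For L-PTAs and U-PTAs, Bozzelli and La Torre [BL09] synthesize the integer valuations that admit an accepting run. This does not give exact durations, since a parameter recording a duration is both a lower and an upper bound. On the negative side, emptiness for nested TCTL properties is undecidable for U-PTAs [ALR18].

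**Techniques.** Storing counters in offsets between clocks is classical [Mil00, BBLS15]. Certifying an unreliable simulation by an extremal final value is an idea known from weighted automata [ABK11] and Petri nets [CLLLM19]. We use the execution time as that value. Counting integer instants and describing durations by arithmetic formulas follows [BR07, BDR08]. Our timer graphs resemble one-letter cost automata [Col09], but we need exact values, whereas that theory studies boundedness.

## 3 Preliminaries

### 3.1 Parametric timed automata

A *term* is an expression $c+\sum_j\alpha_jp_j$ with integer coefficients, over parameters $p_1,\dots,p_M$. For a clock $x$ and a term $e$, the constraints $x<e$ and $x\le e$ are *upper atoms*, while $x>e$ and $x\ge e$ are *lower atoms*. A *guard* is a conjunction of atoms. An equality stands for two atoms.

A *PTA* $\mathcal A$ has finitely many locations, including an initial one and a final one $\ell_f$. Each location carries a guard called its invariant. Each of the finitely many edges carries a guard and a set of clocks to reset. Actions play no role here.

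A *rational valuation* is a vector $v\in\mathbb Q_{\ge0}^M$, and an *integer valuation* is a vector $v\in\mathbb N^M$. Substituting $v$ gives a timed automaton $v(\mathcal A)$ with the usual dense-time semantics [AD94]. A run starts with all clocks at 0 and is a finite sequence of steps, each a delay followed by an edge. We write $D_v(\mathcal A)$ for the set of durations of runs ending in $\ell_f$.

**Definition 1 (L/U-PTA [HRSV02, BL09]).** A parameter is an *upper-bound* parameter if its coefficients are nonnegative in upper atoms and nonpositive in lower atoms. A *lower-bound* parameter satisfies the opposite conditions. In an *L/U-PTA*, every parameter has one of these kinds. A *U-PTA* has only upper-bound parameters, and an *L-PTA* only lower-bound parameters.

### 3.2 Results used

*RA arithmetic* is the first-order theory of $\langle\mathbb R,+,<,\mathbb N,0,1\rangle$. It contains Presburger arithmetic. We rely on the following results.

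- **(F1)** RA arithmetic is decidable, and admits quantifier elimination using linear terms, integer parts and congruences [Wei99]. In particular, every nonempty definable subset of $\mathbb R$ contains a rational.
- **(F2)** The vectors of letter counts of a regular language form an effectively semilinear, hence Presburger-definable, set [Par66].
- **(F3)** Halting of two-counter machines started with zero counters is undecidable [Min67].
- **(F4)** There is an integer polynomial $F$ for which it is undecidable, given $e\ge1$, whether $F(e,\vec z)=0$ has a solution in positive integers [Mat93].
- **(F5)** Consider PTAs with two clocks and two parameters, in which each edge tests one clock for equality with a natural number or a parameter, and resets exactly that clock. It is undecidable whether some integer valuation makes the final location reachable [TW26, Theorem 1].

The preprint result (F5) is needed only for Theorem 1(b).

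## 4 Timed opacity problems

Fix a private location $\ell_{priv}$, and consider the runs of $v(\mathcal A)$ ending in $\ell_f$. Let $\mathit{Priv}_v(\mathcal A)$ be the set of durations of those that visit $\ell_{priv}$ before first visiting $\ell_f$. Let $\mathit{Pub}_v(\mathcal A)$ be the set of durations of those that never visit $\ell_{priv}$.

Each of these sets equals $D_v(\mathcal B)$ for a PTA $\mathcal B$ obtained by adding finite memory to the locations. This changes neither the clocks nor the kinds of the parameters.

**Definition 2 (opacity [ALMS22, ALLMS23]).** The automaton $v(\mathcal A)$ is *fully opaque* if $\mathit{Priv}_v(\mathcal A)=\mathit{Pub}_v(\mathcal A)$. It is *weakly opaque* if $\mathit{Priv}_v(\mathcal A)\subseteq\mathit{Pub}_v(\mathcal A)$.

> **Full timed opacity emptiness problem**
> INPUT: A PTA $\mathcal A$ with locations $\ell_{priv}$ and $\ell_f$.
> PROBLEM: Decide whether no valuation $v$ makes $v(\mathcal A)$ fully opaque.

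The *synthesis* problem asks for the set of all valuations making $v(\mathcal A)$ fully opaque. Both problems have a rational and an integer version.

## 5 The theory of full timed opacity over rational valuations

### 5.1 Undecidability for U-PTAs and L-PTAs

**Theorem 1 (undecidability).** Over rational valuations, the full timed opacity emptiness problem is undecidable for U-PTAs, and for L-PTAs, in each of the following cases:

- (a) 3 clocks and 1 parameter;
- (b) 2 clocks and 3 parameters;
- (c) 1 clock and $M_0$ parameters, for an absolute constant $M_0$.

We treat both classes together. A *$\sigma$-PTA* is a PTA without invariants that is a U-PTA if $\sigma=+1$, and an L-PTA if $\sigma=-1$. Let $h\ge1$ be the number of clocks. Given $v$, put

$$\varepsilon_j=\sigma\,(v(p_j)-h),\qquad W=\varepsilon_1+\dots+\varepsilon_M .$$

Call $v$ *admissible* if $0<\varepsilon_j<1$ for all $j$. Every rational vector $\varepsilon\in(0,1)^M$ comes from an admissible valuation.

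The *rigid* guard on a clock $x$ is $x=h$. The *$j$-loose* guard is $h\le x\le p_j$ if $\sigma=+1$, and $p_j\le x\le h$ if $\sigma=-1$. In both cases it means $x\in h+\sigma[0,\varepsilon_j]$.

Unions and sums of duration sets need no extra clock. For a union, branch through edges guarded by $x=0$. For a sum, copy the edges entering the first final location, redirect the copies to the second initial location, and let them reset all clocks.

**Lemma 1 (from inclusion to opacity).** Let $\mathcal P,\mathcal Q$ be $\sigma$-PTAs over the same clocks and parameters. One can build a $\sigma$-PTA $\mathcal A$ over them such that $v(\mathcal A)$ is fully opaque iff $v$ is admissible and $D_v(\mathcal P)\subseteq D_v(\mathcal Q)$.

*Proof.* Let $Y_j$ and $Z_j$ be the duration sets of single edges with the following guards.

| | $\sigma=+1$ | $\sigma=-1$ | Durations |
|---|---|---|---|
| $Y_j$ | $x=h\wedge x<p_j$ | $x=h\wedge x>p_j$ | $\{h\}$ if $\varepsilon_j>0$, else $\emptyset$ |
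| $Z_j$ | $x=h+1\wedge x\le p_j$ | $x=h-1\wedge x\ge p_j$ | $\{h+\sigma\}$ if $\varepsilon_j\ge1$, else $\emptyset$ |

Let $T=3M+h+2$. At time 0, $\mathcal A$ chooses whether to pass through $\ell_{priv}$. Using unions and sums, we continue the two branches so that

$$\mathit{Pub}_v=\bigcup_j(3j+Y_j)\ \cup\ (T+D_v(\mathcal Q)),$$

$$\mathit{Priv}_v=\mathit{Pub}_v\ \cup\ \bigcup_j\big(3j+(\{h\}\cup Z_j)\big)\ \cup\ (T+D_v(\mathcal P)).$$

The numbers $3j+h$ and $3j+h+\sigma$ are pairwise distinct and less than $T$. Hence the two sets agree below $T$ iff $v$ is admissible. They agree from $T$ on iff the inclusion holds. ∎

### 5.2 Three clocks and two clocks

**Definition 3 (machine).** A *$(k,M)$-machine* is a finite graph with an initial and a final state, counters $c_1,\dots,c_k$ and parameters $a_1,\dots,a_M$, where $k,M\ge1$. Each transition is either an update $c_i:=c_i+sa_j$ with $s=\pm1$, or a test $c_i\bowtie0$ with ${\bowtie}\in\{\le,=,\ge\}$. The machine *accepts* $a\in\mathbb Q_{>0}^M$ if it has a computation from the initial to the final state that starts and ends with all counters at 0.

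**Lemma 2.** For $(k,M)=(2,1)$ and for $(k,M)=(1,3)$, it is undecidable whether a $(k,M)$-machine accepts some vector.

*Proof.* For $(2,1)$, simulate a two-counter machine in units of $a_1$, following each decrement of $c_i$ by the test $c_i\ge0$. Add decrementing loops on the halting state, and apply (F3).

For $(1,3)$, take a PTA as in (F5), with clocks $x,y$ and parameters $r_2,r_3$. For $j=2,3$, the machine first adds $a_j$, subtracts $a_1$ one or more times, and tests for zero. This succeeds iff $a_j=(r_j+1)a_1$ for some $r_j\in\mathbb N$. The machine can then add or subtract $ba_1$ for every bound $b$ of the PTA.

Let $t_x,t_y$ be the dates of the last resets. After each edge, the current date is $\max(t_x,t_y)$. An edge testing $x=b$ can therefore be taken iff $t_x+b\ge t_y$, and it adds $b$ to $t_x$.

The machine maintains $c_1=(t_x-t_y)a_1$. It simulates this edge by adding $ba_1$ and testing $c_1\ge0$. It simulates an edge testing $y=b$ by subtracting $ba_1$ and testing $c_1\le0$. Loops adding and subtracting $a_1$ on the final state allow the counter to return to 0. ∎

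A loose guard cannot force a precise delay. We shall arrange that every imprecision moves the execution time in the same direction, so that only faithful simulations attain its extreme value.

**Proposition 1 (simulation).** From a $(k,M)$-machine one can build $\sigma$-PTAs $\mathcal P,\mathcal Q$ with $h=k+1$ clocks and $M$ parameters such that:

1. if $v$ is admissible and $D_v(\mathcal P)\subseteq D_v(\mathcal Q)$, then the machine accepts $\varepsilon$;
2. if the machine accepts $a$, then for all sufficiently small rational $\lambda>0$, the valuation with $\varepsilon=\lambda a$ is admissible and satisfies this inclusion.

*Proof.* Add a loop testing $c_1=0$ on the final state, which preserves the accepted vectors. Put $R=k(M+1)$, $\Lambda=Rh$ and $w=kW$.

**Gains.** For each transition, define natural numbers $g_{ij}$ for $1\le i\le h$ and $1\le j\le M$. They all equal $k$, except that for an update $c_{i_0}:=c_{i_0}+sa_{j_0}$ we set

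$$g_{i_0j_0}=k+sk,\qquad g_{ij_0}=k-s\quad(i\ne i_0).$$

Thus $g_{ij}\le2k$ and $\sum_jg_{ij}\le R$. The *gains* $G_i=\sum_jg_{ij}\varepsilon_j$ have two properties:

- **(G1)** $G_1+\dots+G_h=hw$, for every transition.
- **(G2)** For $i\le k$, the transition adds $(G_i-G_h)/h$ to $c_i$ when $a=\varepsilon$.

**The simulating automaton $\mathcal S$.** A *round* is a chain of $h$ edges, the $i$-th of which tests and resets $x_i$. We build $\mathcal S$ on the graph of the machine.

- It begins with round 0, whose $i$-th guard is $x_i=i$, leading to the initial state.
- Each transition becomes a chain of $R$ rounds. Among the $R$ guards on $x_i$, exactly $g_{ij}$ are $j$-loose for each $j$, and the others are rigid.
- For a test $c_i\bowtie0$, the last edge of the chain also requires $\sigma(h-i-x_i)\bowtie0$. This compares $x_i$ with the constant $h-i$.
- An edge with guard $\bigwedge_{i\le h}x_i=h-i$ leads from the final state to a new final location.

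Consider a run reaching the final location after $n$ machine transitions. Write the date of the $i$-th edge of round $r$ as

$$rh+i+\sigma\varphi_i(r),$$

and call $\varphi_i$ the *drift* of $x_i$. We have $\varphi_i(0)=0$. A rigid guard says that $\varphi_i(r)=\varphi_i(r-1)$. A $j$-loose guard says that $\varphi_i(r)-\varphi_i(r-1)\in[0,\varepsilon_j]$.

On the last edge of a round, $\sigma(h-i-x_i)=\varphi_i-\varphi_h$ for $i\le k$. A test guard therefore says $\varphi_i-\varphi_h\bowtie0$. The final edge allows no delay, and requires all drifts to have a common value $\varphi$. The duration of the run is $h+n\Lambda+\sigma\varphi$.

By (G1), $0\le h\varphi\le nhw$. Hence $0\le\varphi\le nw$, and $\varphi=nw$ only if every $j$-loose guard contributed the full amount $\varepsilon_j$. In that case, by (G2), the numbers $(\varphi_i-\varphi_h)/h$ at the ends of transitions evolve as the counters do under $a=\varepsilon$. They pass all tests and end at 0. Therefore

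$$\varphi=nw\ \Longrightarrow\ \text{the machine accepts }\varepsilon. \tag{1}$$

**The automata $\mathcal P$ and $\mathcal Q$.** Let $J(n,y)=h+n\Lambda+\sigma[0,y]$. We arrange that, for admissible $v$,

$$D_v(\mathcal P)=\bigcup_{n\ge0}J(n,nw),\qquad D_v(\mathcal Q)=D_v(\mathcal S)\cup\bigcup_{n\ge0}J(n,1).$$

Both unions over $n$ use one clock $x$, reset on every edge, and exit with guard $x=0$. For the first, a rigid edge leads to a cycle of $R$ edges, of which $k$ are $j$-loose for each $j$ and the others are rigid. For the second, an edge requiring $x\in h+\sigma[0,1]$ leads to a cycle of $R$ rigid edges.

**Item 1.** Let $n$ be least such that $nw>1$, so that $nw\le1+w$. The number $d=h+n\Lambda+\sigma nw$ lies in $D_v(\mathcal P)$, hence in $D_v(\mathcal Q)$. Thus $d=h+n'\Lambda+\sigma\varphi$, where either $\varphi\in[0,1]$, or $\varphi\in[0,n'w]$ is the final drift of a run of $\mathcal S$ with $n'$ transitions.

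We have $nw-\varphi\le1+w$ and $\varphi-nw\le w|n-n'|$. If $n'\ne n$, then

$$\Lambda|n-n'|=|\varphi-nw|\le(1+w)|n-n'|,$$

which contradicts $1+w<1+kM\le\Lambda$. Hence $n'=n$ and $\varphi=nw>1$. So $d$ comes from $\mathcal S$, and (1) applies.

**Item 2.** Take an accepting computation for $a$, of length $n_0$, whose counters are bounded by $B$ in absolute value. The final loop extends it to any length $n\ge n_0$.

Fix such an $n$ and $\theta\in[0,1]$. Follow the corresponding path of $\mathcal S$, prescribing the drift increment $\theta\varepsilon_j$ at every $j$-loose guard. By (G2), $\varphi_i-\varphi_h=h\theta\lambda c_i$ at the ends of transitions. So the prescribed dates satisfy all guards, and the final drift is $\theta nw$ by (G1).

It remains to check that these dates increase. During one transition, each drift grows by at most $2w$. All drifts occurring from its start to its end thus lie in an interval of length $2h\lambda B+2w$. This length is less than 1 for small $\lambda$, independently of $n$ and $\theta$. The nominal dates $rh+i$ of consecutive edges differ by 1, so the prescribed dates do increase.

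Therefore $J(n,nw)\subseteq D_v(\mathcal S)$ for all $n\ge n_0$. For small $\lambda$, the valuation is also admissible and $n_0w\le1$. This gives $J(n,nw)\subseteq J(n,1)$ for $n<n_0$. ∎

*Proof of Theorem 1(a) and (b).* By Proposition 1 and Lemma 1, a $(k,M)$-machine accepts some vector iff a computable $\sigma$-PTA with $k+1$ clocks and $M$ parameters is fully opaque for some valuation. Lemma 2 concludes. ∎

### 5.3 One clock

Now let $h=1$. A *form* is an expression $f(n)=c+\sum_j(\alpha_j+n\beta_j)\varepsilon_j$ with integer coefficients $c,\alpha_j,\beta_j$. A *clause* is a pair $(G,H)$ of forms. It *holds at* $n\in\mathbb N$ if $G(n)\ge0$ or $H(n)\ge0$.

**Lemma 3 (checking clauses).** Given finitely many clauses, one can build one-clock $\sigma$-PTAs $\mathcal P,\mathcal Q$ such that, for admissible $v$:

1. if all clauses hold at all $n$, then $D_v(\mathcal P)\subseteq D_v(\mathcal Q)$;
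2. if $D_v(\mathcal P)\subseteq D_v(\mathcal Q)$, then all clauses hold at all $n\le1/W$.

*Proof.* Let the clauses be $(G_m,H_m)$ for $0\le m<K$. Choose a form $f$ such that $f$ and all $f+G_m$ and $f+H_m$ have nonnegative coefficients. Let the integer $C\ge1$ bound the sum of the coefficients of each of these forms. For each such form $g$, put

$$E(m,g)=\bigcup_{n\ge0}\big(4C(1+m+Kn)+\sigma[0,g(n)]\big).$$

This is the duration set of a chain of $4C(1+m)$ edges followed by a cycle of $4CK$ edges, all resetting $x$, with an exit guarded by $x=0$. If $c,\alpha_j,\beta_j$ are the coefficients of $g$, the guards are as follows.

- In the chain, $c$ edges require $x\in1+\sigma[0,1]$, and $\alpha_j$ edges are $j$-loose.
- In the cycle, $\beta_j$ edges are $j$-loose.
- All other edges are rigid.

Let $\mathcal P$ realize $\bigcup_mE(m,f)$, and let $\mathcal Q$ realize $\bigcup_m\big(E(m,f+G_m)\cup E(m,f+H_m)\big)$. Item 1 is immediate.

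For item 2, suppose that clause $m$ fails at some $n\le1/W$. Since $\varepsilon_j<1$ and $n\varepsilon_j\le1$, each of our forms satisfies $0\le g(n')\le C+C|n-n'|$ for all $n'\in\mathbb N$.

Let $\iota=1+m+Kn$, an index that determines $m$ and $n$. The duration $d=4C\iota+\sigma f(n)$ belongs to $D_v(\mathcal P)$. Because the clause fails, it lies in neither interval of $\mathcal Q$ of index $\iota$. For any other index $\iota'=1+m'+Kn'$, we have $|n-n'|\le|\iota-\iota'|$, so

$$|d-4C\iota'|\ \ge\ 4C|\iota-\iota'|-C\ >\ C+C|\iota-\iota'|\ \ge\ g(n').$$

Hence $d\notin D_v(\mathcal Q)$. ∎

*Proof of Theorem 1(c).* In (F4), move the negative monomials to the other side and name all intermediate results. This gives a fixed system of equations $z_i+z_j=z_k$ and $z_iz_j=z_k$, in positive integer unknowns $z_1,\dots,z_{M_0}$. Given $e$, it is undecidable whether this system has a solution with $z_1=1$ and $z_2=e$.

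We represent $z_j$ by $\varepsilon_j/\varepsilon_1$, and apply Lemmas 3 and 1 to the following clauses.

- **(C1)** $(n+1)W\le1$ or $W\le n\varepsilon_1$.
- **(C2)** For each $j$: $\varepsilon_j\le n\varepsilon_1$ or $\varepsilon_j\ge(n+1)\varepsilon_1$.
- **(C3)** $\varepsilon_2=e\varepsilon_1$, and $\varepsilon_i+\varepsilon_j=\varepsilon_k$ for each sum. Each equality gives two clauses with $G=H$.
- **(C4)** For each product: $\varepsilon_i\le(n-1)\varepsilon_1$ or $\varepsilon_k\ge n\varepsilon_j$.
- **(C5)** For each product: $\varepsilon_i\ge(n+1)\varepsilon_1$ or $\varepsilon_k\le n\varepsilon_j$.

We show that the system has such a solution iff some valuation makes the resulting PTA fully opaque.

(⇒) Given a solution, put $Z=\sum_jz_j$ and $\varepsilon_j=z_j/Z^2$. This is admissible, and $W=1/Z$. Clause (C1) reads "$n+1\le Z$ or $Z\le n$". Clauses (C4) and (C5) read "$n>z_i$ or $z_k\ge nz_j$" and "$n<z_i$ or $z_k\le nz_j$". These hold at every $n$, as do (C2) and (C3).

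(⇐) A valuation ensuring full opacity is admissible, and satisfies all clauses at every $n\le N=\lfloor1/W\rfloor$. Put $z_j=\varepsilon_j/\varepsilon_1>0$. Clause (C1) at $N$ gives $W\le N\varepsilon_1$, so every $z_j$ is at most $N$. Clause (C2) at $\lfloor z_j\rfloor$ then shows that $z_j$ is an integer. Clauses (C4) and (C5) at $n=z_i$ give $z_k=z_iz_j$, and (C3) gives the remaining equations. ∎

**Remark 1.** The automata built for Theorem 1 have no invariants, and each atom compares a clock with a natural number or a single parameter. They also satisfy $\mathit{Pub}_v\subseteq\mathit{Priv}_v$, so the theorem holds for weak opacity too.

### 5.4 A decidable subclass

The single parameter of case (a) cannot be combined with the single clock of case (c).

**Proposition 2 (decidability).** Over rational valuations, full timed opacity emptiness is decidable for U-PTAs and for L-PTAs with one clock and one parameter.

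*Proof.* Count 0 among the terms. Cut the parameter axis at 0, at each value where two different terms agree, and at the largest of these points plus one. Rescale time so that the cut points are integers. Each cut point gives a timed automaton, whose full opacity is decidable [ALMS22]. Fix one of the remaining open intervals, called the *cell*. The order of the terms is constant on it.

Split runs after each reset. Inside a segment, a cycle can be replaced by waiting, because invariants are convex. So finitely many edge sequences suffice as segments.

The durations of one such sequence form an interval. Throughout the cell, this interval is either empty or has fixed terms (or $\infty$) as endpoints, with fixed strictness. It grows with $p$ in a U-PTA and shrinks in an L-PTA. By (F2), each of $\mathit{Priv}$ and $\mathit{Pub}$ is a computable finite union of sets

$$\bigcup_{n_1,\dots,n_r\in\mathbb N}(I_0+n_1I_1+\dots+n_rI_r),$$

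where each $I_i$ is a sum of such nonempty intervals, and $0I_i=\{0\}$.

A constant $I_i$ contributes linearly in $n_i$, and an unbounded $I_i$ needs only $n_i\le1$. Suppose that $I_i$ is bounded and nonconstant, with left endpoint $a$ and length $\lambda$. By monotonicity, $\lambda$ is affine in $p$ with nonzero integer slope. If $n^*\lambda>a$, then $nI_i$ and $(n+1)I_i$ overlap for all $n\ge n^*$. The values $n_i\ge n^*$ together then contribute the single ray $n^*I_i+[0,\infty)$.

*Unbounded cell.* Such an $I_i$ occurs only in a U-PTA. Here $a$ is bounded, and $\lambda\ge1$ by the choice of the last cut point. A constant $n^*$ works, so both duration sets are RA-definable in $(p,d)$.

*Bounded cell.* Let $p_0$ be its left end for a U-PTA, and its right end for an L-PTA. Put $\theta=1/|p-p_0|$. Then $\lambda\ge1/\theta$, and $a\le H$ for a computable integer $H$. So $n^*=\lfloor H\theta\rfloor+1$ works.

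Every finite endpoint of a sum now has the form $A+B/\theta$, where $A,B$ are integer affine functions of the $n_i$. Only nonconstant intervals contribute to $B$, and $\theta$ is bounded away from 0. Hence $|B|\le H'\theta$ for a computable $H'$.

Write a duration as $d=z+y/\theta$, with $z\in\mathbb N$ and $0\le y<\theta$. Comparing $d$ with an endpoint amounts to finding the sign of $(z-A)\theta+y-B$. If $|z-A|>H'+1$, this is the sign of $z-A$. Each of the finitely many other values of $z-A$ gives a linear comparison. So both duration sets are RA-definable in $(\theta,z,y)$.

In either case, full opacity on the cell is expressed by an RA formula in $p$ or in $\theta$. By (F1), we can decide whether it has a rational solution. ∎

## 6 Parameter synthesis for opacity over integer valuations

We first solve a problem on finite graphs, and then reduce the computation of execution times to it. The key point is that every duration is attained by a run in which the parametric bounds matter only boundedly often.

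### 6.1 Timer graphs

**Definition 4 (timer graph).** A *timer graph* is a finite directed graph with an initial vertex, final vertices, edge weights in $\{0,1\}$, and vertex sets $V_1,\dots,V_K$, one per *timer*. An edge is *quiet* if it neither enters nor leaves any $V_j$. Edges of weight 1 must be quiet.

A *factor* of a path is a contiguous subpath. A *$j$-window* is a maximal factor whose vertices all lie in $V_j$. Given $b\in\mathbb Z^K$, a path is *valid in upper mode* if every $j$-window has weight at most $b_j$, for each $j$. It is *valid in lower mode* if every $j$-window has weight at least $b_j$. A path is *accepting* if it leads from the initial vertex to a final one.

Let $s$ be the number of vertices.

**Lemma 4 (lower mode).** Let $C=(2K+1)s+1$, and suppose that all $b_j\ge C$. For every valid accepting path, there is one of the same weight with at most $s^2$ $j$-windows for each $j$.

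*Proof.* Call a vertex $q$ an *anchor* if it lies on a cycle of quiet edges of weight between 1 and $s$. Fix such a cycle $\gamma_q$, of weight $m_q$.

We first show that every window of a valid path contains an anchor. Take a factor of the window of weight $C-1$. In this factor, an edge entering $V_i$ cannot be followed later by an edge leaving $V_i$, since there would be an $i$-window of weight less than $C$ between them. So the factor has at most $2K$ non-quiet edges, all of weight 0. It thus has a quiet factor of weight at least $s$. Choose positions in the latter with accumulated weights $0,1,\dots,s$. Two of them carry the same vertex, which is an anchor.

Now take a valid accepting path of the given weight with the fewest windows in total. Suppose that it has more than $s^2$ $j$-windows, and choose an anchor position in each. Two of these positions carry the same vertex $q$ and have prefix weights congruent modulo $m_q$. Replace the factor between them by the power of $\gamma_q$ of the same weight.

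If $q\notin V_i$, the $i$-windows inside this factor disappear. If $q\in V_i$, the $i$-windows meeting it merge into one, at least as heavy as each of them. All other windows are unchanged. The new path is valid, no timer gains a window, and timer $j$ loses one. This contradicts minimality. ∎

**Lemma 5 (upper mode).** Let $C=2(K+1)(K+2)s^2$, $N_0=1$ and $N_k=(s+2)(N_{k-1}+1)$. Suppose that all $b_j\ge C$. For every valid accepting path, there is one of the same weight with at most $N_K+1$ $j$-windows of weight greater than $C$, for each $j$.

*Proof.* A path *breaks* $j$ if it visits a vertex outside $V_j$. It is *tame* if, for every $j$ that it breaks, all its own $j$-windows have weight at most $C$. Single edges and paths of weight 0 are tame.

In a concatenation of $N$ tame paths, every $j$-window of weight greater than $C$ contains one of the $N+1$ ends of the pieces. So it suffices to prove the following claim, and apply it to the whole path with $k=K$.

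*Claim.* Let $\pi$ be a factor of a valid path, breaking at most $k$ timers. Then $\pi$ can be replaced by a concatenation of at most $N_k$ tame paths, with the same ends and weight as $\pi$, so that the whole path remains valid.

We use induction on $k$. Let $J$ be the set of timers broken by $\pi$. If $J=\emptyset$, then $\pi$ is tame. Otherwise, call a path *complete* if it has positive weight and breaks every timer of $J$. By repeatedly removing the shortest complete prefix, write $\pi=\pi_1\cdots\pi_r\pi_{r+1}$, where $\pi_{r+1}$ is not complete.

*Case $r\le s+1$.* Removing the last edge of any of $\pi_1,\dots,\pi_r$ leaves an incomplete factor. So $\pi$ consists of at most $s+1$ edges and $s+2$ incomplete factors. Each incomplete factor has weight 0 or breaks at most $k-1$ timers. Apply the induction hypothesis successively to those of positive weight. This gives at most $N_k$ tame pieces.

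*Case $r\ge s+2$.* Two of $\pi_1,\dots,\pi_{s+1}$ end at the same vertex $q$. Hence $\pi$ contains a complete cycle $\beta$ on $q$, and $\pi=\alpha\gamma$ for complete paths $\alpha,\gamma$ meeting at $q$. We shorten these three paths.

- In $\beta$, mark one edge of weight 1 and, for each $j\in J$, one position outside $V_j$. Erase cycles within the at most $K+2$ pieces delimited by the marks. This gives a complete cycle $\beta'$ on $q$, of weight $m$ with $1\le m\le(K+2)s$.
- In $\alpha$, mark the *first* position outside $V_j$, for each $j\in J$. Within each of the at most $K+1$ pieces, erase nonempty cycles of weight divisible by $m$ for as long as possible. No pair (vertex, prefix weight modulo $m$) then repeats within a piece. The result $\alpha'$ has weight at most $(K+1)sm\le C/2$.
- Obtain $\gamma'$ from $\gamma$ in the same way, marking the *last* positions.

The weight erased from $\alpha$ and $\gamma$ is $em$ for some $e\in\mathbb N$. So $\pi'=\alpha'(\beta')^e\gamma'$ has the same ends and weight as $\pi$.

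For $j\notin J$, both $\pi$ and $\pi'$ stay in $V_j$, so the surrounding window keeps its weight.

For $j\in J$, each of the blocks $\alpha',\beta',\gamma'$ breaks $j$ and has weight at most $C/2$. A $j$-window of $\pi'$ therefore takes its edges from at most two blocks, and has weight at most $C\le b_j$. Moreover, the weight before the first position outside $V_j$ has not increased, nor has the weight after the last one. So windows extending beyond $\pi'$ have not become heavier.

Thus $\pi'$ is tame, and the replacement preserves validity. ∎

**Proposition 3.** In either mode, the set of pairs $(b,n)$ for which a valid accepting path of weight $n$ exists is effectively Presburger-definable.

*Proof.* We use induction on $K$. The case $K=0$ is (F2). Let $C$ be the threshold and $N$ the bound on windows given by Lemma 4 or Lemma 5.

When $b_j$ has a fixed value, timer $j$ can be eliminated. Record the weight of its current window in the vertex, up to $\max(b_j,0)+1$, and forbid violations. All negative values of $b_j$ behave like $-1$. By induction, the part of the set where some $b_j<C$ is definable.

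Suppose now that all $b_j\ge C$. Build a finite automaton that follows an accepting path and gives distinct labels to at most $N$ windows of each timer. In upper mode, it checks that every unlabelled window has weight at most $C$. In lower mode, it checks that every window is labelled.

Let it emit letters that count the total weight, the use of each label, and the weight of each labelled window. By (F2), these counts form a Presburger set. Add the comparison of each used label's weight with the corresponding $b_j$, and project onto $(b,n)$. Every pair so obtained comes from a valid path. By Lemmas 4 and 5, none is missed. ∎

### 6.2 Computing the execution times

**Theorem 2 (execution times).** Let $\mathcal A$ be a U-PTA or an L-PTA, with any number of clocks and $M$ parameters. The set $\{(v,d)\in\mathbb N^M\times\mathbb R : d\in D_v(\mathcal A)\}$ is effectively definable in RA arithmetic.

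*Proof.* We reduce to Proposition 3 in four steps.

**Step 1: invariants.** By convexity, an invariant only needs checking on entering and on leaving its location. Add it to the outgoing guards. Check it on entry by an extra edge, made instantaneous with a fresh clock, and do the same at the start. We may also assume that $\ell_f$ is a fresh location without outgoing edges. These changes preserve the durations and the class.

**Step 2: discretization.** Let $t$ be the global time. The *type* of a state is the ordering, with ties, of 0 and the fractional parts of $t$ and of all clocks. As in the region construction [AD94], resets and immediate time successors are well defined on the finitely many types. Every sequence of these operations can be realized from every state of the starting type.

Form the graph of pairs (location, type), with discrete edges and time-successor edges, omitting the latter at $\ell_f$. Give weight 1 to the time edges that make $t$ an integer, and weight 0 to all other edges. The weight of a path is then $\lfloor t\rfloor$, and the weight accumulated since the last reset of $x$ is

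$$\mathrm{age}(x)=\lfloor t\rfloor-\lfloor t-x\rfloor .$$

We have $\lfloor x\rfloor=\mathrm{age}(x)-1$ if the fractional part of $x$ exceeds that of $t$, and $\lfloor x\rfloor=\mathrm{age}(x)$ otherwise. The type also tells whether $x$ is an integer.

All terms take integer values. Each upper atom with term $e$ thus becomes a test $\mathrm{age}(x)\le e+\delta$, and each lower atom a test $\mathrm{age}(x)\ge e+\delta$. Here $\delta\in\{-1,0,1\}$ depends only on the atom and the type. Runs correspond to the paths that pass their tests.

If $D_v(\mathcal A)$ meets an interval $(n,n+1)$ with $n\in\mathbb N$, it contains it. Indeed, we may apply to all dates of a run any increasing bijection $f$ of $\mathbb R$ with $f(0)=0$ and $f(y+1)=f(y)+1$. This preserves comparisons of date differences with integers.

Let $\Phi_0(v,n)$ state that some path of weight $n$ passes its tests and reaches $\ell_f$ with $t$ an integer. Let $\Phi_1(v,n)$ state the same with $t$ not an integer. Then $d\in D_v(\mathcal A)$ iff

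$$\exists n\in\mathbb N:\ \big(d=n\wedge\Phi_0(v,n)\big)\vee\big(n<d<n+1\wedge\Phi_1(v,n)\big).$$

It remains to define $\Phi_0$ and $\Phi_1$ in Presburger arithmetic.

**Step 3: keeping one direction.** Consider the tests $\mathrm{age}(x)\ge e$ of a U-PTA, or the tests $\mathrm{age}(x)\le e$ of an L-PTA. Their parameter coefficients are nonpositive. Only $\max(v(e),-1)$ matters, and it takes finitely many values on $\mathbb N^M$.

Partition $\mathbb N^M$ into finitely many Presburger sets on which all these values are constant. On each part, absorb these tests into the graph by recording ages up to a constant. The remaining tests, numbered $1,\dots,K$, have the form $\mathrm{age}(x_j)\le e_j$ for a U-PTA, and $\mathrm{age}(x_j)\ge e_j$ for an L-PTA. The clocks $x_j$ need not be distinct.

**Step 4: timers.** Split the discrete edges so that tests precede resets, and add a first edge resetting all clocks. For each $j$, store in the vertex a status: *idle* (initially), *running* or *stopped*.

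- Resetting $x_j$ is allowed only when $j$ is not running. It sets $j$ to idle or to running.
- Extra edges of weight 0 turn running into stopped.
- Test $j$ is replaced by the requirement that $j$ is running (U-PTA) or stopped (L-PTA).

Let $V_j$ consist of the vertices where $j$ is running, and let $b_j=v(e_j)$. Use upper mode for a U-PTA and lower mode for an L-PTA.

In upper mode, test $j$ occurs inside the window opened at the last reset of $x_j$, so the age is at most that window's weight. In lower mode, it occurs after that window, so the age is at least its weight. Hence valid paths pass all tests.

Conversely, take a path that passes all tests. At a reset of $x_j$, start timer $j$ exactly when test $j$ occurs before the next reset. Stop it just after the last such test in upper mode, and just before the first in lower mode. The weight of each window then equals a tested age, so the path is valid.

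Proposition 3 now gives $\Phi_0$ and $\Phi_1$, after substituting $e_j$ for $b_j$. ∎

**Corollary 1 (synthesis).** For U-PTAs and L-PTAs over integer valuations, the following sets are effectively definable in RA arithmetic:

- the valuations ensuring full opacity;
- the valuations ensuring weak opacity;
- the pairs $(v,d)$ with $d\in\mathit{Priv}_v\cap\mathit{Pub}_v$.

In particular, full timed opacity emptiness is decidable for these classes over integer valuations.

*Proof.* Apply Theorem 2 to the two automata giving $\mathit{Priv}_v$ and $\mathit{Pub}_v$. The three sets are first-order definable from these relations, and (F1) applies. ∎

**Example 1.** With two clocks, a U-PTA can have as private durations the even natural numbers at most $p$, and as public durations those less than $p$. An integer $p$ then ensures full opacity iff it is odd. So the synthesized set need not be monotone, nor consist of the integer points of a finite union of polyhedra.

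### 6.3 Undecidability for L/U-PTAs

Corollary 1 fails as soon as both kinds of parameters occur. We combine Theorem 1(a) with parameter splitting, as used in [ALMS22].

**Proposition 4 (undecidability).** Over integer valuations, full timed opacity emptiness is undecidable for L/U-PTAs with 3 clocks, one lower-bound parameter and one upper-bound parameter.

*Proof.* Take the U-PTA built for Theorem 1(a) from a two-counter machine. If the machine does not halt, no valuation ensures full opacity. If it halts, Proposition 1 shows that $p=3+1/(q+1)$ does, for all large $q\in\mathbb N$.

Scale time by $q+1$: replace each constant bound $c$ by $c(q+1)$, and $p$ by $3(q+1)+1$. The resulting PTA is fully opaque for some $q\in\mathbb N$ iff the machine halts. Now replace $q$ by $q^u$ in upper atoms and by $q^l$ in lower atoms, obtaining an L/U-PTA $\mathcal B$.

Let $I=[q^l+1,q^u+1]$, where intervals with reversed endpoints are empty. Build an L/U-PTA with

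$$\mathit{Priv}=(\mathbb N\cap[0,q^u])\ \cup\ (q^l,q^u)\ \cup\ (I+\mathit{Priv}(\mathcal B)),$$

$$\mathit{Pub}=(\mathbb N\cap[0,q^u))\ \cup\ (\mathbb N\cap[q^l,q^u])\ \cup\ (I+\mathit{Pub}(\mathcal B)).$$

A restriction to integer durations uses a second clock, reset every time unit, so three clocks still suffice. There are three cases.

1. If $q^l>q^u$, then $q^u$ is a private duration and not a public one.
2. If $q^l<q^u$, the same holds for $q^l+\frac12$.
3. If $q^l=q^u=q$, both sets equal $\{0,\dots,q\}$ below $q+1$. They agree from $q+1$ on iff $\mathcal B$ is fully opaque.

So some integer valuation ensures full opacity iff the machine halts. ∎

## 7 Conclusion

The undecidability of full timed opacity emptiness, proved in [ALMS22] for L/U-PTAs with 4 clocks and 4 rational parameters, already holds with 3 clocks and one rational parameter of either kind. Over integer valuations, parameters of a single kind allow exact synthesis, while one parameter of each kind gives undecidability. With the known non-parametric case, this settles decidability for all numbers of lower-bound and upper-bound parameters, when the number of clocks is unrestricted.

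**Theory.** For U-PTAs and L-PTAs over rational valuations, we leave open the case of two clocks with one or two parameters, as well as the least possible $M_0$. The authors of [ALMS22] also ask whether synthesizing valuations together with opaque execution times is intractable for U-PTAs. Corollary 1 answers this, negatively, only for integer valuations.

**Applications.** The procedure of Section 6 always terminates, but we have neither determined its complexity nor implemented it.
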